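# THE PARALLEL ORACLE COMPLEXITY OF THE MOST VIOLATED CONSTRAINT RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $m$ convex inequalities in $n$ variables, violated by at most 1 on the unit ball, and an oracle that returns in full an inequality most violated at a given point. With $p$ oracle calls per round, a randomized algorithm finds an $\varepsilon$-solution, or proves that the ball contains no solution, in an expected $(n/p+\sqrt n)\log(1/\varepsilon)$ rounds, up to a factor polynomial in $\log n$, $\log m$ and $\log\log(1/\varepsilon)$. Computation between rounds is not counted. For $\varepsilon\le n^{-13}$ and $p$ polynomial in $n$, this bound is optimal up to such factors, even for linear inequalities.

## KEYWORDS

Convex programming, linear inequalities, most violated constraint, cutting plane algorithm, parallel oracle complexity, Steiner point.

## 1. Introduction

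S. J. Chung and K. G. Murty [7] solve convex quadratic programs by applying the ellipsoid algorithm to a system of linear inequalities and one convex quadratic inequality. Among the linear inequalities they always select one that the current center violates most. Their proof would work with any violated inequality. Here we show that the selection rule has a polynomial effect on the complexity as soon as several points can be examined at once, and we determine this effect up to logarithmic factors.

Let $U$ be the unit ball of $R^n$, $n\ge2$. Let $f_1,\dots,f_m$ be convex functions on $R^n$, and assume that $f=\max_i f_i$ is at most 1 on $U$. The system to be solved is

$$f_i(x)\le 0\quad (i=1,\dots,m),\qquad x\in U. \tag{1}$$

An *$\varepsilon$-solution*, for $0<\varepsilon<1/2$, is a point $x\in U$ with $f(x)\le\varepsilon$. Put $L=\lceil\ln(2/\varepsilon)\rceil$.

The algorithm knows an upper bound $m$ on the number of functions, but not the functions. A *call* at $x\in R^n$ returns a whole function $f_i$ with $f_i(x)=f(x)$, ties being broken by a fixed measurable rule. For linear inequalities this amounts to the value and a subgradient of $f$. A *round* consists of at most $p$ simultaneous calls. We count only calls and rounds.

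Our main result is that an expected

$$\Big(\frac np+\sqrt n\Big)\,L\,\big(\ln(nmL)\big)^{O(1)} \tag{2}$$

rounds suffice to find an $\varepsilon$-solution or to prove that (1) has no solution. Thus, apart from the logarithmic factor, each digit of accuracy costs $\sqrt n$ rounds of $\sqrt n$ calls. For $\varepsilon\le n^{-13}$ and $p$ polynomial in $n$, we prove a matching lower bound, up to logarithmic factors, with $O(nL)$ linear inequalities. In the same range, an oracle that returns the *first* violated inequality forces $\Omega(nL/\ln^2n)$ rounds.

Sequential cutting plane methods need $O(n\ln(n/\varepsilon))$ calls [12, 20]. A. Nemirovski [17] raised the question of how much parallel calls can help. He proved a lower bound of about $n^{1/3}$ rounds for piecewise linear functions; see [1, 9] for randomized algorithms. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford [4] raised this to about $\sqrt n$, using a function that is not piecewise linear.

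The parallel algorithms of [4, 6, 10, 19] depend polynomially on $1/\varepsilon$. The bound $n^{1/3}\varepsilon^{-2/3}$ of [4, 6], for example, gives no gain over sequential methods when $\varepsilon\le1/n$. Interior point methods can solve a linear program in about $\sqrt n\,L$ passes over its constraints [15], but they form sums over all the constraints, which our oracle does not supply. We know of no earlier algorithm that attains about $\sqrt n\,L$ rounds together with about $nL$ calls, even for linear inequalities.

Several ideas come from earlier work. Our center is a smoothed Steiner point, and its movement is bounded as in [5]. Querying near an average of past centers appears in [18]. Gaussian samples drawn at one point are reused at nearby points in [4, 6]. Our treatment of sampled constraints is in the spirit of [8]. We also use three deep estimates from convex geometry [3, 14, 16].

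In Section 2 we associate a center and a matrix with a convex body, and show that they change slowly when the body is cut. In Section 3 we describe the algorithm and prove (2). Section 4 contains the lower bound. Section 5 treats the first violated constraint rule and the limits of our results.

We write $|x|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The symbols $G,G'$ denote independent standard Gaussian vectors in $R^n$. For a convex body $P$ we put
$$W(P)=E\max_{y\in P}G^Ty.$$
This number is invariant under translation of $P$. If $0$ is interior to $P$, then $\|\cdot\|_P$ is the gauge of $P$, which need not be symmetric.

Put $\lambda=\lceil C_0\ln(nmL)\rceil$, where $C_0$ is a sufficiently large absolute constant. The symbol $\zeta$ denotes any quantity bounded by $(nmL\lambda)^{C}e^{-c\lambda}$, with absolute constants $C,c>0$ independent of $C_0$. By the choice of $C_0$, it is smaller than each fixed negative power of $n\lambda$ that occurs below.

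## 2. A CENTER AND A MATRIX FOR A CONVEX BODY

### SOME PRELIMINARY RESULTS

We use three standard Gaussian facts.

**(G1)** For convex $h$ and a centered Gaussian vector $X$, the mean $Eh(X)$ is nondecreasing in the covariance of $X$.

**(G2)** A $\kappa$-Lipschitz function of $G$ has variance at most $\kappa^2$. It exceeds its mean by more than $\kappa t$ with probability at most $e^{-t^2/2}$, and the same holds for its median.

**(G3)** A polynomial of degree at most 2 in Gaussian variables exceeds $\lambda$ times its $L^2$ norm with probability at most $\zeta$ (see [11]).

If $h$ is nonnegative and sublinear and $|u|=1$, Jensen's inequality gives $Eh(G)\ge Eh((u^TG)u)\ge h(u)/\sqrt{2\pi}$. Hence

$$h\text{ is }3Eh(G)\text{-Lipschitz},\qquad \operatorname{diam}P\le 3W(P). \tag{3}$$

We also use the following results, in which $C$ and $\alpha$ are absolute constants.

**(C1)** (K. Ball [2]; see [13] for the nonsymmetric case.) Let $\pi$ be a log-concave density with $0$ interior to its support. Then
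$$s(u)=\Big(\frac{n+1}{\pi(0)}\int_0^\infty r^n\pi(ru)\,dr\Big)^{1/(n+1)}$$
is the radial function of a convex body.

**(C2)** Let the uniform distribution on a convex body $K$ have mean $0$ and covariance $I$. Then
$$E\|G\|_K\le C\ln^\alpha(n+1),\qquad W(K)\le Cn\ln^\alpha(n+1).$$
Symmetry is not assumed. The first bound is due to P. Bizeul and B. Klartag [3]. The second follows from E. Milman's bound for centroid bodies [16]; see also [3].

**(C3)** (B. Klartag [14].) If $Y$ is log-concave with covariance $I$, then $\operatorname{Var}h(Y)\le C\ln(n+1)\,E|\nabla h(Y)|^2$ for smooth $h$.

The first theorem transfers (C2) to nonuniform densities, by a comparison of the kind made in [13].

**THEOREM 1:** There is an absolute constant $a\ge1$ with the following property. Let $\pi$ be a log-concave density on a convex body $P$, whose values on $P$ differ by a factor of at most $e^n$. Let $v$ be its mean and $A$ its covariance. Then
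$$E\|A^{1/2}G\|_{P-v}\le\lambda^a,\qquad W(A^{-1/2}P)\le n\lambda^a .$$

**PROOF:** Translate so that $v=0$. Write $\asymp$ for equality up to absolute constant factors. Let $\rho(u)$ be the radial function of $P$, and put
$$J_j(u)=\frac1{\pi(0)}\int_0^{\rho(u)}r^{j-1}\pi(ru)\,dr.$$
Let $K$ be the body in (C1). Since $s^{n+1}=(n+1)J_{n+1}$, we have $P/e\subset K\subset eP$. In polar coordinates, $\int_Ky\,dy=\int uJ_{n+1}(u)\,du=0$.

We have $J_n\ge e^{-n}\rho^n/n$. The part of $J_n$ with $r\le\rho/(4e^2)$ is at most $4^{-n}e^{-n}\rho^n/n$, and hence at most $J_n/2$. Together with the Cauchy–Schwarz inequality, this gives
$$\frac{\rho}{8e^2}\le\frac{J_{n+1}}{J_n}\le\frac{J_{n+2}}{J_{n+1}}\le\rho.$$
Therefore $J_n\asymp s^n/n$ and $J_{n+2}\asymp s^{n+2}/(n+2)$.

Now $A=\int uu^TJ_{n+2}\,du\big/\int J_n\,du$. The covariance of $K$ is given by the same formula with $s^j/j$ in place of $J_j$. So it lies between two absolute multiples of $A$. The theorem follows from (C2), (G1) and $P/e\subset K\subset eP$. Q.E.D.

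### THE CONSTRUCTION

Fix the numbers
$$\Lambda=\lambda^6,\quad R=\lambda^{a+7},\quad W_1=n\lambda^{2a+10},\quad \mu=\lambda^{2a+11},\quad \beta=\lambda^{2a+24}.$$
Call a convex body $P$ *admissible* if $W(P)\le W_1$. Every convex body contained in an admissible one is admissible.

For $g\in R^n$, let $\pi_g$ be the density on $P$ proportional to $e^{g^Ty/\mu}$. Let $v_g$ be its mean and $A_g$ its covariance. For positive definite $A$ put $\varphi(A)=\Lambda A(A+R^2I)^{-1}$. Comparing eigenvalues gives

$$0\preceq\varphi(A)\preceq\Lambda I,\qquad 4\varphi(A)^2\preceq\lambda^{-2a-2}A,\qquad (I+\varphi(A))^{-1}\preceq\frac I\Lambda+\frac{R}{\sqrt\Lambda}A^{-1/2}. \tag{4}$$

The last inequality uses $\min(1,t)\le\sqrt t$. Define the *potential*, the *center* and the *matrix* of $P$ by

$$V(P)=E\ln\int_Pe^{G^Ty/\mu}\,dy,\qquad w(P)=E\,v_G,\qquad D(P)=E\,\varphi(A_G).$$

Clearly $w(P)\in P$. For admissible $P$, Jensen's inequality and the definition of $W$ give

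$$0\le V(P)-\ln\operatorname{vol}P\le W(P)/\mu\le n. \tag{5}$$

Call $g$ *regular* for $P$ if $g^Ty$ varies by at most $\mu n=\lambda W_1$ over $P$. Theorem 1 then applies to $\pi_g$. The variation is a $3W(P)$-Lipschitz function of $g$, with Gaussian mean $2W(P)$. So by (G2), $G$ is regular for a given admissible body with probability at least $1-\zeta$.

**THEOREM 2:** If $P$ is admissible and $0\le c\le2$, then
$$E\operatorname{dist}\big(w(P)+cD(P)G',\,P\big)\le\zeta.$$

**PROOF:** Fix a regular $g$ and put $h(z)=\|c\varphi(A_g)z\|_{P-v_g}$. By (4), (G1) and Theorem 1, $Eh(G')\le1/\lambda$. By (3), $h$ is $(3/\lambda)$-Lipschitz. So (G2) gives $E(h(G')-1)_+\le\zeta$. Moreover,
$$\operatorname{dist}\big(v_g+c\varphi(A_g)G',P\big)\le(\operatorname{diam}P)\,(h(G')-1)_+ .$$
For any other $g$, this distance is at most $2\Lambda|G'|$. Average over $g=G$ and use the convexity of the distance function. Q.E.D.

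**THEOREM 3:** Let $P'\subset P$ be admissible and let $\delta=V(P)-V(P')$. Then
$$|w(P)-w(P')|+\|D(P)-D(P')\|_F\le\lambda^{-3}(1+\beta\delta).$$

**PROOF:** Primes refer to $P'$. Put $\delta(g)=-\ln\pi_g(P')\ge0$, so that $\delta=E\delta(G)$. We have $\nabla\delta(g)=(v_g-v_g')/\mu$, a vector of norm at most $n$. Gaussian integration by parts gives
$$w(P)-w(P')=\mu E[\delta(G)G].$$
By (G2), the $L^2$ norm of $\delta(G)$ is at most $\delta+n$. For a unit vector $u$, split $E[\delta(G)u^TG]$ according to whether $u^TG\le\lambda$. This bounds it by $\lambda\delta+(\delta+n)\zeta$. Hence

$$|w(P)-w(P')|\le2\mu\lambda\delta+\zeta. \tag{6}$$

Next fix $g$, and write $A=A_g$, $A'=A_g'$. First suppose that $\delta(g)\le\lambda^{-2}$. Under $\pi_g$, the ratio $\pi'_g/\pi_g$ has variance $e^{\delta(g)}-1\le2\delta(g)$. So the means of any function $h$ under the two densities differ by at most $(2\delta(g)\operatorname{Var}_{\pi_g}h)^{1/2}$.

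Apply this to linear functions of $Y=A^{-1/2}(y-v_g)$, and to $Y^TZY$, where $Z$ is symmetric and $\|Z\|_F=1$. By (C3), $Y^TZY$ has variance at most $4C\ln(n+1)$. We obtain
$$\|A^{-1/2}(A'-A)A^{-1/2}\|_F\le\sqrt{8C\ln(n+1)\,\delta(g)}+2\delta(g)\le\sqrt{\lambda\delta(g)}\le\tfrac12 .$$
In particular $A\preceq2A'$. Now
$$\varphi(A')-\varphi(A)=\Lambda R^2(A'+R^2I)^{-1}(A'-A)(A+R^2I)^{-1}.$$
Both $(A'+R^2I)^{-1}A^{1/2}$ and $A^{1/2}(A+R^2I)^{-1}$ have operator norm at most $1/R$. Thus $\|\varphi(A')-\varphi(A)\|_F\le\Lambda\sqrt{\lambda\delta(g)}$.

For larger $\delta(g)$, consider the bodies $(1-t)P+tP'$, $0\le t\le1$. They are nested, and their $\pi_g$-measure is continuous in $t$. So we can pass from $P$ to $P'$ in $j=\lceil\lambda^2\delta(g)\rceil$ steps, each lowering the logarithm of the measure by $\delta(g)/j$. In every case, therefore,
$$\|\varphi(A')-\varphi(A)\|_F\le\Lambda\sqrt{\lambda j\,\delta(g)}\le\lambda^8\big(\sqrt{\delta(g)}+\delta(g)\big)\le\lambda^{-4}+2\lambda^{20}\delta(g).$$
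Average over $g$ and add (6). Q.E.D.

The next theorem will keep our bodies admissible when the coordinates are changed.

**THEOREM 4:** Let $P_1,\dots,P_r$ be admissible bodies containing the convex body $P$. Let $B=c_0I+\sum_{t=1}^rc_tD(P_t)$, where $c_0,\dots,c_r$ are nonnegative with sum 1, and $1/4\le c_0\le3/4$. Then $\lambda^2B^{-1}P$ is admissible.

**PROOF:** Choose $t\ge1$ with probability $c_t/(1-c_0)$, and choose a standard Gaussian $g$. Let $A$ be the covariance of $\pi_g$ on $P_t$. Put $M=E(I+\varphi(A))^{-1}$.

We have $B\succeq\frac14E(I+\varphi(A))\succeq I/4$. Matrix inversion is operator convex and order reversing, so $B^{-1}\preceq4M$. Since $M\succeq I/(1+\Lambda)$,
$$B^{-2}\preceq4B^{-1}\preceq16M\preceq25\Lambda M^2 .$$
By (G1) and the convexity of the support function of $P$,
$$W(B^{-1}P)\le5\sqrt\Lambda\,W(MP)\le5\sqrt\Lambda\;E\,W\big((I+\varphi(A))^{-1}P\big).$$

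The two sides of the last inequality in (4) commute, so their squares are also ordered. If $g$ is regular for $P_t$, then (G1), subadditivity and Theorem 1 give
$$W\big((I+\varphi(A))^{-1}P\big)\le W_1/\Lambda+Rn\lambda^a/\sqrt\Lambda.$$
For every $g$ the left side is at most $W_1$. Hence
$$\lambda^2W(B^{-1}P)\le6W_1/\lambda+5n\lambda^{2a+9}\le W_1.$$
Q.E.D.

## 3. SYSTEMS OF CONVEX INEQUALITIES

Put
$$\theta=1/\lceil\sqrt n\rceil,\qquad\Delta=1/(\theta\beta),\qquad k=\lceil\lambda\beta\sqrt n\rceil.$$

The algorithm keeps a list $S$ of constraints returned by the oracle. The list is *consistent* if some $y^*\in U$ satisfies $f_i(y^*)\le0$ for all $i\in S$. In that case
$$P(S)=\{y\in U: f_i(y)\le\varepsilon/2\text{ for all }i\in S\}$$
contains the ball $(1-\varepsilon/2)y^*+(\varepsilon/2)U$, by convexity. We write $V(S),w(S),D(S)$ for the potential, center and matrix of $P(S)$. For an inconsistent list we put $V(S)=-\infty$.

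The algorithm also keeps a *state* $\sigma=(x,B,\ell)$. It consists of a point $x$, a symmetric positive definite matrix $B$, and a level $\ell>0$. Put $K_\ell=\{y\in R^n:f(y)\le\varepsilon/2+\ell\}$. The *successor* of $\sigma$ under a consistent list $S$ is

$$\sigma^S=(1-\theta)\,(x,B,\ell)+\theta\,\big(w(S),D(S),0\big). \tag{7}$$

A *probe* of $\sigma$ is the random segment
$$q(t)=x+B(G'/\lambda+tG),\qquad0\le t\le1.$$
Its *reach* $T$ is the largest $t\le1$ with $q([0,t])\subset K_\ell$, and $T=0$ if $q(0)\notin K_\ell$. The *defect* of the state is $\Phi(\sigma)=E(1-T)$. The algorithm will lower $\ell$ while keeping the defect small.

To *search* a probe, call the oracle at its two ends and proceed as follows.

- If both ends are in $K_\ell$, report nothing.
- If $q(0)\notin K_\ell$, report the constraint returned at $q(0)$.
- Otherwise bisect $\lceil\log_2k\rceil$ times, keeping one end in $K_\ell$ and the other outside. Report the constraint returned at the final outer end.

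Thus a reported constraint $i$ comes with a parameter $t$ such that

$$f_i(q(t))>\varepsilon/2+\ell,\qquad T\ge t-1/k. \tag{8}$$

### SOME PRELIMINARY RESULTS

Call a state *well centered* if $\Pr(x+\lambda BG\in K_\ell)\ge0.9$.

**THEOREM 5:** (i) A well centered state satisfies $x\in K_\ell$ and $\Phi(\sigma)\le\zeta$.

(ii) Suppose that $\Phi(\sigma)\le1/20$ and $B\succeq I/4$. Then $K_\ell$ contains the ball of radius $1/8$ about $x$, and $\Pr(x+cBG/\lambda\notin K_\ell)\le\zeta$ for $0\le c\le2$.

**PROOF:** Let $K$ be closed and convex with $\Pr(G\in K)\ge0.9$. Every halfspace containing $K$ has Gaussian measure at least $0.9$, and so contains the unit ball. Hence $K$ contains the unit ball, and its gauge is 1-Lipschitz with median at most 1. By (G2), $\Pr(G/t\notin K)\le e^{-(t-1)^2/2}$ for $t\ge1$.

For (i), apply this to $(\lambda B)^{-1}(K_\ell-x)$. It shows that both ends of a probe lie in $K_\ell$ with probability at least $1-\zeta$.

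For (ii), Markov's inequality gives $\Pr(q(1/2)\in K_\ell)\ge0.9$. The point $q(1/2)$ is distributed as $x+c'BG$ with $c'\ge1/2$. Apply the first paragraph to $(c'B)^{-1}(K_\ell-x)$. Q.E.D.

The next theorem says that a move can raise the defect appreciably only if a new probe is likely to lower the potential.

**THEOREM 6:** Suppose that $\Phi(\sigma)\le1/20$ and $B\succeq I/4$. Let $S$ be consistent, with $P(S)$ admissible. Search a probe of $\sigma^S$. Put $\delta=V(S)-V(S\cup\{i\})$ if constraint $i$ is reported, and $\delta=0$ if none is. Then
$$\Phi(\sigma^S)-\Phi(\sigma)\le\frac\theta\lambda+\frac1k+\zeta+E\min(1,\delta/\Delta).$$

**PROOF:** Use the same $G,G'$ for the probe $q$ of $\sigma$ and the probe $q^+$ of $\sigma^S$. Call their reaches $T$ and $T^+$. Then
$$q^+(t)=(1-\theta)q(t)+\theta z(t),\qquad z(t)=w(S)+D(S)(G'/\lambda+tG).$$
For each $i$ such that $S_i=S\cup\{i\}$ is consistent, define $z_i(t)$ in the same way from $S_i$. With probability at least $1-\zeta$, the following hold for all these $i$ and all $t\in[0,1]$.

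(a) The ball of radius $1/16$ about $q(0)$ lies in $K_\ell$.

(b) $\operatorname{dist}(z_i(t),P(S_i))\le\zeta$.

(c) $|z(t)-z_i(t)|\le\lambda^{-2}\big(1+\beta(V(S)-V(S_i))\big)$.

Statement (a) follows from Theorem 5(ii), because $q(0)$ is the midpoint of $x$ and $x+2BG'/\lambda$. Statement (b) follows for $t=0,1$ from Theorem 2 and Markov's inequality, and for other $t$ from convexity. Statement (c) follows from Theorem 3, since (G2) gives $|ZG|\le(\lambda/2)\|Z\|_F$ with probability at least $1-\zeta$ for any fixed matrix $Z$. In (b) and (c) we take a union bound over $i$. This is the only use of the bound $m$.

Assume (a)–(c). We claim that

$$T-T^+\le\theta/\lambda+1/k+\min(1,\delta/\Delta). \tag{9}$$

This is clear if nothing is reported, or if $\delta\ge\Delta$. Otherwise let $i$ and $t$ be as in (8), applied to $q^+$. The claim is again clear if $t\ge T$, so let $t<T$. By (b) and (c) there are $y\in P(S_i)$ and a vector $d$ with
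$$q^+(t)=(1-\theta)(q(t)+d)+\theta y,\qquad |d|\le2\lambda^{-2}(\theta+\delta/\Delta)+2\theta\zeta.$$

Suppose that $|d|\le(1-t/T)/16$. Then by (a),
$$q(t)+d=\frac tT\,q(T)+\Big(1-\frac tT\Big)\Big(q(0)+\frac{d}{1-t/T}\Big)\in K_\ell .$$
Since $f_i(y)\le\varepsilon/2$, convexity gives $f_i(q^+(t))\le\varepsilon/2+(1-\theta)\ell$. This contradicts (8). Therefore
$$T-t\le1-t/T<16|d|\le\theta/\lambda+\delta/\Delta,$$
and (9) follows from $T^+\ge t-1/k$. Take expectations, using $T-T^+\le1$ on the exceptional event. Q.E.D.

The next theorem allows all the probes of a step to be drawn before any of them is searched.

**THEOREM 7:** Let $B\succeq I/4$. Let $S\subset S'$ be consistent, with $P(S)$ admissible and $V(S)-V(S')\le\Delta$. For every measurable function $\chi$ of a probe with $0\le\chi\le1$,
$$E_{\sigma^{S'}}\chi\le2E_{\sigma^S}\chi+\zeta.$$

**PROOF:** A probe of $(x,B,\ell)$ is determined by the pair $(q(0),\,q(1)-q(0))$. This pair equals $(x,0)+\operatorname{diag}(B/\lambda,B)\Gamma$, where $\Gamma$ is standard Gaussian in $R^{2n}$.

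The matrices of both successors are at least $I/8$. By Theorem 3, their points differ by at most $2\lambda^{-3}$, and so do their matrices in the Frobenius norm. Choose affine coordinates on $R^{2n}$ in which a probe of $\sigma^S$ is standard Gaussian. A probe of $\sigma^{S'}$ is then $b+(I+Z)\Gamma$, with $|b|+\|Z\|_F=O(\lambda^{-2})$. At this point, the logarithm of the ratio of its density to the standard one is
$$b^T(I+Z)\Gamma+\tfrac12|b|^2+\tfrac12|Z\Gamma|^2+\Gamma^TZ\Gamma-\ln\det(I+Z).$$
Since $|\ln\det(I+Z)-\operatorname{tr}Z|\le\|Z\|_F^2$, this polynomial has $L^2$ norm $O(\lambda^{-2})$. By (G3), the ratio exceeds 2 with probability at most $\zeta$. Q.E.D.

### THE ALGORITHM

A *run* begins with $S=\emptyset$ and $\sigma=(0,\,I/(4\lambda\sqrt n),\,1)$. It consists of at most $2L$ *phases*.

At the beginning of a phase, change coordinates by $y\mapsto B^{-1}y$, so that the matrix of the state becomes $I$. The quantities $V,w,D$ refer to these coordinates throughout the phase. Repeat the general step until $1/\theta$ moves have been made, and then end the phase.

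**GENERAL STEP**

Choose $J$ uniformly from $\{0,\dots,k-1\}$. Draw $J$ independent probes of $\sigma^S$ and search them in parallel. Let $S'$ be $S$ together with the reported constraints. If $S'$ is inconsistent, output it and terminate. Otherwise there are two cases.

CASE 1: $V(S)-V(S')>\Delta$. Leave $\sigma$ unchanged.

CASE 2: $V(S)-V(S')\le\Delta$. Replace $\sigma$ by $\sigma^{S'}$. This is a *move*.

In both cases replace $S$ by $S'$.

**END OF A PHASE**

Call the oracle at $\lambda$ independent points distributed as $x+BG/\lambda$. If all of them lie in $K_\ell$, the phase *succeeds*, and $B$ is replaced by $B/\lambda^2$. Otherwise restore the state with which the phase began. Keep the list $S$ in either case.

**FINAL STEP**

After $L$ successful phases, call the oracle at $x$. If $f(x)\le\varepsilon$, output $x$ in the original coordinates. If this test fails, or if $2L$ phases pass without $L$ successes, begin a new run.

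### PROOF OF THE ALGORITHM

**THEOREM 8:** Let $f_1,\dots,f_m$ be convex on $R^n$ and at most 1 on $U$. The algorithm outputs either an $\varepsilon$-solution of (1), or a subsystem with no solution in $U$. Its expected number of calls is at most $nL\lambda^{O(1)}$. With $p$ calls per round, its expected number of rounds is at most $(n/p+\sqrt n)L\lambda^{O(1)}$.

**PROOF:** By (7), the point $x$ always lies in $U$. So every output is correct. We bound the cost of one run, and then show that a run produces an output with probability at least $1/2$.

*Admissibility.* In the coordinates of the first phase, $W(P(\emptyset))\le4\lambda n\le W_1$. Within a phase the body only shrinks, and $B\succeq(1-\theta)^{1/\theta}I\succeq I/4$. At the end of the phase, $B$ has the form in Theorem 4, with $c_0=(1-\theta)^{1/\theta}$. So after a success the body is admissible in the new coordinates. After a failure the coordinates do not change. Hence $P(S)$ is admissible in every general step.

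*The cost of a run.* By (5), the decrease of $V$ within a phase is at most $n$ plus the decrease of $\ln\operatorname{vol}P(S)$. Ratios of volumes do not depend on the coordinates. While $S$ is consistent, $P(S)$ has at least $(\varepsilon/2)^n$ times the volume of $U$. So the decreases of $V$ in all nonterminal steps total at most $3nL$.

Case 1 therefore occurs at most $3nL/\Delta\le3\beta L\sqrt n$ times. Case 2 occurs at most $2L/\theta$ times. Thus a run has at most $N=4\beta L\sqrt n$ general steps. Each step uses $O(\lambda)$ batches of at most $k$ calls, and a batch takes at most $\lceil k/p\rceil$ rounds. The tests add $O(\lambda L)$ calls. This gives the stated bounds for one run.

*The loss in one step.* If a step is a move from a state with $\Phi\le1/20$, define its *loss* to be the positive part of the increase in $\Phi$. All other steps have loss zero.

Condition on the history before a step with $\Phi(\sigma)\le1/20$. Imagine that $k$ independent probes of $\sigma^S$ are drawn, of which the algorithm uses the first $J$. Let $S_j$ be the list after the first $j$ probes, and put
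$$u_j=\min\big(V(S)-V(S_j),\,2\Delta\big).$$
The step is a move exactly when $u_J\le\Delta$.

Suppose that $u_j\le\Delta$. If the next probe lowers the potential by $\delta$, then $u_{j+1}-u_j\ge\min(\delta,\Delta)$. Apply Theorem 6 to $S_j$, and Theorem 7 to $S\subset S_j$ with $\chi=\min(1,\delta/\Delta)$. Both successors have the same level, so $\chi$ is the same function of the probe for both. We find that the loss of a move to $\sigma^{S_j}$ is at most
$$\frac\theta\lambda+\frac2k+\frac2\Delta\,E\big[u_{j+1}-u_j\mid\text{the first }j\text{ probes}\big].$$
The increments of $u_j$ are nonnegative and total at most $2\Delta$. Averaging over $J$, the expected loss of the step is at most
$$(\theta/\lambda)\Pr(\text{move})+6/k.$$
Consequently the expected total loss of a run is at most

$$2L/\lambda+6N/k\le26L/\lambda. \tag{10}$$

*The success of a run.* Call the test at the end of a phase *wrong* if it fails although $\Phi\le1/20$, or if it succeeds although $(x,B/\lambda^2,\ell)$ is not well centered. The first event has probability at most $\zeta$, by Theorem 5(ii). The second has probability at most $0.9^\lambda$. So with probability at least $1-\zeta$, no test in the run is wrong.

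Assume that no test is wrong. The first state is well centered, because $U\subset K_1$ and $\Pr(|G|\le4\sqrt n)\ge15/16$. Hence every phase begins with a well centered state, whose defect is at most $1/40$ by Theorem 5(i). If the total loss of a phase is at most $1/40$, then $\Phi\le1/20$ throughout that phase, and it succeeds. So the number of failed phases is at most 40 times the total loss.

By (10) and Markov's inequality, the total loss exceeds $L/40$ with probability at most $1040/\lambda\le1/4$. Thus, with probability at least $1/2$, no test is wrong and the run either finds an inconsistent list or completes $L$ successful phases. In the latter case $\ell\le e^{-L}\le\varepsilon/2$ and $x\in K_\ell$, so the final test succeeds. The expected number of runs is therefore at most 2. Q.E.D.

Minimization costs one more factor $L$.

**THEOREM 9:** Each of the following problems can be solved with an expected $nL^2\lambda^{O(1)}$ calls in an expected $(n/p+\sqrt n)L^2\lambda^{O(1)}$ rounds.

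(i) Minimize $f$ over $U$ to within $\varepsilon$, where $f$ is the maximum of at most $m$ affine functions, $|f|\le1$ on $U$, and the oracle returns only the value and a subgradient of $f$.

(ii) Minimize a known convex function $c$, with $|c|\le1$ on $U$, subject to a solvable system (1) given by the most violated constraint oracle. An error $\varepsilon$ is allowed in both the objective and the constraints.

**PROOF:** Bisect on $t\in[-1,1]$, applying Theorem 8 with accuracy $\varepsilon/4$. In (i), use the functions $(f_i-t)/2$. In (ii), add the known function $(c-t)/2$ to the system. Each application either proves that the optimal value exceeds $t$, or supplies a point with objective value at most $t+\varepsilon/2$. So $O(L)$ applications suffice.

In (i), each point examined during a search belongs to a finite family of nondegenerate Gaussian vectors. Almost surely $f$ is differentiable at all of them, and then its value and gradient determine the active affine function. The other calls need only the value of $f$. Q.E.D.

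## 4. LOWER BOUNDS FOR LINEAR INEQUALITIES

In this section and the next, $n$ is sufficiently large, $M=n^2$, and ties are broken by least index. Since the systems will be random, we may fix the random choices of the algorithm. We treat its output as a call in one additional round.

Let $F$ be a random maximum of at most $2n$ affine functions on $R^n$. Call it *$t$-hard* if it has the following properties.

(H1) $F\le0$ on a ball of radius $1/M$ contained in $\{|x|\le M\}$.

(H2) $F(x)\le M(1+|x|)$ everywhere, and $F(x)\ge(1+|x|)/M$ whenever $F(x)>1/2$.

(H3) For every algorithm, with probability at least $1/2$, all points called in the first $t$ rounds have $F>1/2$.

**THEOREM 10:** Suppose that a $t$-hard $F$ exists and that $\varepsilon\le n^{-13}$. Put $H=\lfloor\ln(1/(2\varepsilon))/(12\ln n)\rfloor$. There is a random solvable system (1) of at most $2nL$ linear inequalities, with $f\le1$ on $U$, on which every algorithm using fewer than $Ht/2$ rounds finds an $\varepsilon$-solution with probability at most $1/2$.

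**PROOF:** Take independent copies $F_1,\dots,F_H$, and let $c_l$ be the center of the ball in (H1) for $F_l$. Put
$$x^1=Mx,\qquad x^{l+1}=M^2(x^l-c_l),\qquad f(x)=\max_l M^{-6l}F_l(x^l).$$
List the inequalities in order of increasing $l$. By (H1), the point with $x^H=c_H$ lies in $U$ and solves the system.

We have $1+|x^{l+1}|\le2M^3(1+|x^l|)$. By (H2), it follows that $f\le1$ on $U$. It also follows that if $F_l(x^l)>1/2$, then the $l$th term of $f$ exceeds all later terms. In that case the oracle's answer depends only on $F_1,\dots,F_l$.

Let $\tau_0=1$. Let $\tau_l$ be the first round containing a call at which $F_1(x^1),\dots,F_l(x^l)$ are all at most $1/2$, with $\tau_l=\infty$ if there is none. The number $\tau_l$ and the points called up to that round are determined by $F_1,\dots,F_l$.

Condition on these functions. From round $\tau_l$ on, the oracle for $f$ can be simulated by the oracle for $F_{l+1}$, until some call has $F_{l+1}(x^{l+1})\le1/2$. By (H3), $\tau_{l+1}\ge\tau_l+t$ with conditional probability at least $1/2$. Comparison with $H$ fair coin tosses gives $\tau_H\ge1+Ht/2$ with probability at least $1/2$.

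Finally, $\varepsilon\le M^{-6H}/2$. So an $\varepsilon$-solution has $F_l(x^l)\le1/2$ for every $l$, and cannot be called before round $\tau_H$. Q.E.D.

**THEOREM 11:** There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large, $\varepsilon\le n^{-13}$ and $p\le2^{n^{1/3}}$. Every algorithm that finds an $\varepsilon$-solution with probability greater than $1/2$, for all solvable systems (1) of at most $2nL$ linear inequalities with $f\le1$ on $U$, needs at least
$$c\,\frac{L}{\ln n}\Big(\frac{n}{p\ln n}+\frac{\sqrt n}{\ln(np)}\Big)$$
rounds in the worst case.

**PROOF:** We give two hard functions. The first is

$$F(x)=\max_j|x_j-s_j|-\tfrac14, \tag{11}$$

where $s_1,\dots,s_n$ are independent random signs. Properties (H1) and (H2) are immediate. Every answer is one of $4n$ fixed affine functions. So at most $t(4n)^{pt}$ different points can be called in the first $t$ rounds, over all sign vectors. Each point has $F\le1/2$ for at most one of the $2^n$ sign vectors. Hence (H3) holds with $t=\lfloor n/(2p\log_2(4n))\rfloor$.

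For the second, put $r=\lfloor\sqrt n\rfloor$ and choose $j_1,\dots,j_r$ independently and uniformly from $\{1,\dots,n\}$. Let $F$ be the maximum of the *fixed* functions
$$-nx_j\quad(j=1,\dots,n),\qquad\sum_jx_j-3n,$$
and the *hidden* functions
$$h_s(x)=r-s+1-x_{j_s}\qquad(s=1,\dots,r).$$
Let $e_j$ be the $j$th unit vector. Then $F\le0$ on the ball of radius 1 about $(1,\dots,1)+\sum_s(r-s+1)e_{j_s}$, which gives (H1). We have $F(x)\le n(1+|x|)$ everywhere, and $\sum_j|x_j|\le3n+3F(x)$ wherever $F(x)\ge0$. These give (H2).

Call $x$ *inner* if $x_j>-1$ for all $j$ and $\sum_jx_j<4n$. At any other point, some fixed function is at least $n$ and exceeds every hidden function. At an inner point, at most half of the coordinates are 9 or more.

Put $g=\lceil\log_2(2np)\rceil$, $b=g+10$ and $t=\lfloor r/b\rfloor$. Consider a modified oracle that ignores, in round $\tau\le t$, all $h_s$ with $s>\tau b$. Against this oracle, the points called in round $\tau$ are independent of the indices $j_s$ with $s>(\tau-1)b$. So for each inner point $x$ called in round $\tau$, with probability at least $1-2^{-g}$ there is an index $u$ such that
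$$(\tau-1)b<u\le\tau b-10,\qquad x_{j_u}<9.$$
In that case $h_u(x)>r-u-8\ge2$. Also $h_s(x)<r-s+2<h_u(x)$ for every $s>\tau b$. Thus $F(x)>1/2$, and the modified answer is the true answer.

With probability at least $1-tp2^{-g}\ge1/2$, this happens at every inner call of the first $t$ rounds. The true and modified executions then coincide, which proves (H3).

The second value of $t$ is at least 1, by the bound on $p$. Apply Theorem 10 with the larger of the two values. Q.E.D.

## 5. OTHER SELECTION RULES

The algorithm of Section 3 uses the oracle for one purpose. It must decide whether some inequality is violated by more than a specified amount, and obtain such an inequality if there is one. Any rule that does this can replace the most violated constraint rule. A rule that ignores the size of the violation need not be enough.

**THEOREM 12:** Suppose that the oracle returns the violated inequality of least index, or states that none is violated. Under the other assumptions of Theorem 11, at least
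$$c\,\frac{nL}{\ln n\,\ln(np)}$$
rounds are needed.

**PROOF:** The proof of Theorem 10 remains valid for this oracle, since $F_l(x^l)>1/2$ again ensures that the answer depends only on $F_1,\dots,F_l$.

Use (11), with its inequalities ordered by $j$. Put $g=\lceil\log_2(2np)\rceil$ and $t=\lfloor n/g\rfloor$. Let a modified oracle use only the indices $j\le\tau g$ in round $\tau$. With probability at least $1-2^{-g}$, a point called in round $\tau$ has $s_jx_j\le0$ for some $j$ with $(\tau-1)g<j\le\tau g$. Then $F(x)\ge3/4$, and the modified answer is the true one. As before, a union bound gives (H3). Apply Theorem 10. Q.E.D.

For large $n$, polynomially many linear inequalities, $p=\lceil\sqrt n\rceil$ and $\varepsilon=n^{-13}$, the two rules therefore differ by a factor of at least $\sqrt n$, up to logarithms.

Theorem 8 bounds only calls and rounds. We have not analyzed the cost of testing consistency or of computing $V$, $w$ and $D$ from the stored constraints, and the power of $\lambda$ in the bound is large. The theorem also gives no gain when $m$ is exponential in $n$. In particular, it does not cover an arbitrary convex function known only through its values and subgradients. We leave open whether about $\sqrt n$ rounds and about $n$ calls per digit can be attained together for such functions.
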